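# A two-vector proof of the spectral cut bound for bandwidth and separator problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmberg, Mohar, Poljak and Rendl bounded the weight of the edges between two disjoint vertex sets from below, in terms of the sizes of the sets and the second smallest and largest Laplacian eigenvalues. We prove their theorem, for all graphs with nonnegative edge weights, by evaluating the Laplacian form at two vectors that differ only by a sign on one of the sets. The only inequality used is Rayleigh's principle, applied once to each vector. Their bounds on bandwidth and vertex separators in terms of these two eigenvalues follow in a few lines.

Keywords: Laplacian eigenvalues, minimum cut, bandwidth, vertex separator

Math. Subj. Class.: 05 C 50, 05 C 78.

## 1 Introduction

If any two large disjoint vertex sets of a graph are joined by an edge, then the graph has neither small bandwidth nor a small balanced separator. Helmberg, Mohar, Poljak and Rendl [7, Theorem 1] gave a spectral test for this property, in the form of a lower bound on the weight of the edges between two sets of given sizes. Their proof relaxes a partition problem to an optimization over matrices with orthonormal columns, and solves the relaxation by a Hoffman–Wielandt type theorem.

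Other approaches are known. Haemers [6, Lemma 6.1] treated two sets with no edges between them by interlacing, and Povh and Rendl [10] showed that the general bound is the value of a semidefinite program. The shortest earlier route that we know is the argument of the expander mixing lemma [1], applied to a shifted Laplacian; see [3, 9] for related Laplacian estimates. That argument is already short, so we reproduce it in Section 2 for comparison.

The proof given here dispenses with the shift, the operator norm estimate and the Cauchy–Schwarz inequality of the mixing argument. It writes the cut as a difference of two values of the Laplacian form, and these two values give the two terms of the bound. The ingredients are classical. The form of Rayleigh's principle that we use goes back to Fiedler [4]. Estimating a bilinear form through the sum and difference of two equally long vectors is the standard polarization device, used for instance by Candès [2, Lemma 2.1] for disjointly supported vectors. Our contribution is only to combine them into a direct proof of this theorem.

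Section 2 contains the theorem and its proof. In Sections 3 and 4 we recover its consequences for the bandwidth and for vertex separators.

## 2 The cut bound

Let $G$ be an undirected graph on $n$ vertices with nonnegative edge weights and weighted adjacency matrix $A=(a_{ij})$. Write $u$ for the all-ones vector, $L=\operatorname{diag}(Au)-A$ for the Laplacian, and $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$ for its eigenvalues. For disjoint vertex sets $S_1,S_2$ put

$$\operatorname{cut}(S_1,S_2):=\sum_{i\in S_1,\ j\in S_2}a_{ij}.$$

The bound of [7] is expressed by the function

$$f(m_1,m_2):=\frac{(m_1m_2+R)\,\lambda_2+(m_1m_2-R)\,\lambda_n}{2n},\qquad R:=\sqrt{m_1m_2(n-m_1)(n-m_2)}. \tag{1}$$

This is formula (1) of [7] with the factor $\sqrt{m_1m_2}$ multiplied in.

**Theorem 1** [7]. *Suppose that the vertices of a graph $G$ with nonnegative edge weights are partitioned into nonempty sets $S_1,S_2,S_3$ of sizes $m_1,m_2,m_3$. Then*

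$$\operatorname{cut}(S_1,S_2)\ge f(m_1,m_2).$$

We first recall Rayleigh's principle in a form valid for all $z\in\mathbb R^n$. Let

$$Q(z):=z^tLz,\qquad K(z):=n\,z^tz-(u^tz)^2$$

be the Laplacian forms of $G$ and of the complete graph. Then

$$\lambda_2K(z)\le n\,Q(z)\le\lambda_nK(z). \tag{2}$$

Indeed, neither form changes when a multiple of $u$ is added to $z$, so we may assume $z\perp u$. In that case $K(z)=n\,z^tz$, and (2) says that the Rayleigh quotient of $L$ on $u^\perp$ lies between $\lambda_2$ and $\lambda_n$.

**Proof of Theorem 1.** Let $x_1,x_2$ be the characteristic vectors of $S_1,S_2$, and put

$$z_\pm:=\alpha x_1\pm\beta x_2,\qquad \alpha:=\sqrt{m_2(n-m_2)},\quad \beta:=\sqrt{m_1(n-m_1)},$$

so that $\alpha\beta=R>0$. The sets are disjoint, so $x_1^tLx_2=-\operatorname{cut}(S_1,S_2)$ and

$$Q(z_-)-Q(z_+)=4R\operatorname{cut}(S_1,S_2). \tag{3}$$

Also

$$K(z_\pm)=\alpha^2m_1(n-m_1)+\beta^2m_2(n-m_2)\mp2\alpha\beta\,m_1m_2=2R\,(R\mp m_1m_2).$$

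Applying the left half of (2) to $z_-$ and the right half to $z_+$, we obtain

$$4nR\operatorname{cut}(S_1,S_2)\ \ge\ 2R\,(R+m_1m_2)\,\lambda_2-2R\,(R-m_1m_2)\,\lambda_n\ =\ 4nR\,f(m_1,m_2). \qquad\square$$

The weights $\alpha,\beta$ are chosen to make $K(\alpha x_1)=K(\beta x_2)$. Identity (3) has a direct meaning: reversing the sign on $S_2$ changes the squared difference along an edge only if the edge joins $S_1$ to $S_2$, and there it turns $(\alpha-\beta)^2$ into $(\alpha+\beta)^2$.

Since (2) was used just twice, the case of equality can be read off. Equality holds in Theorem 1 if and only if $z_-$ and $z_+$, after subtraction of their means, are eigenvectors of $L$ for $\lambda_2$ and $\lambda_n$, respectively. Exchanging the two halves of (2) gives an upper bound on the cut, namely (1) with $\lambda_2$ and $\lambda_n$ interchanged.

Nonnegativity of the weights served only to identify $\lambda_2$ and $\lambda_n$ with the extreme eigenvalues of $L$ on $u^\perp$, an identification also made in [7, Lemma 4]. If they are defined as these extreme eigenvalues, the proof applies unchanged to arbitrary real weights.

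For comparison, the mixing argument runs as follows.

1. Replace $x_i$ by $y_i=x_i-\frac{m_i}{n}u$, and check that $y_1^tLy_2=-\operatorname{cut}(S_1,S_2)$.
2. Compute $y_1^ty_2=-m_1m_2/n$ and $\|y_i\|^2=m_i(n-m_i)/n$.
3. Introduce the shift $c=\frac12(\lambda_2+\lambda_n)$, and show that $L-cI$ has operator norm at most $\frac12(\lambda_n-\lambda_2)$ on $u^\perp$.
4. Bound $y_1^t(L-cI)y_2$ by the Cauchy–Schwarz inequality, and undo the shift.

The first two steps correspond to the reduction to $z\perp u$ in (2) and to the evaluation of $Q$ and $K$. In place of the last two, our proof subtracts one instance of Rayleigh's principle from another.

## 3 The bandwidth

In this section $G$ is unweighted. Its bandwidth $\sigma_\infty(G)$ is the least $b$ for which the vertices can be numbered $1,\dots,n$ so that the numbers of adjacent vertices differ by at most $b$.

**Corollary 2** [6, 7]. *Let $G$ have at least one edge. If $k$ is an integer with $k\equiv n \pmod 2$ and $k<n\lambda_2/\lambda_n$, then $\sigma_\infty(G)\ge k+1$.*

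**Proof.** The claim is trivial for $k\le0$, so let $k\ge1$. Since $k<n$, the number $s=(n-k)/2$ is a positive integer. In any numbering, let $S_1$ consist of the first $s$ vertices and $S_2$ of the last $s$. Theorem 1 gives

$$\operatorname{cut}(S_1,S_2)\ge f(s,s)=\frac{s}{2n}\,(n\lambda_2-k\lambda_n)>0.$$

Hence some edge joins $S_1$ to $S_2$, and the numbers of its ends differ by at least $k+1$. $\square$

Let $p$ be the largest integer below $n\lambda_2/\lambda_n$. The three cases of [7, Theorem 8] are obtained by taking $k=n-2$, $k=p$ and $k=p-1$. In the first case the bandwidth is $n-1$, so $G$ is complete, since two nonadjacent vertices could be numbered $1$ and $n$.

## 4 Vertex separators

We keep the notation of Theorem 1, and say that $S_3$ separates $S_1$ from $S_2$ if $\operatorname{cut}(S_1,S_2)=0$.

**Corollary 3** [7, Theorem 11]. *Let $G$ have nonnegative edge weights, not all zero. If $(S_1,S_2,S_3)$ is a partition of its vertices into nonempty sets and $S_3$ separates $S_1$ from $S_2$, then*

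$$m_3\ge\frac{4\lambda_2\lambda_n\,m_1m_2}{n(\lambda_n-\lambda_2)^2}.$$

**Proof.** By Theorem 1 we have $f(m_1,m_2)\le0$, that is,

$$m_1m_2(\lambda_n+\lambda_2)\le R\,(\lambda_n-\lambda_2).$$

The left side is positive, so $\lambda_n>\lambda_2$. Squaring and using $R^2=m_1m_2(m_1m_2+nm_3)$ gives $4\lambda_2\lambda_n\,m_1m_2\le nm_3(\lambda_n-\lambda_2)^2$. $\square$

In [7] this bound is compared with a separator bound involving the maximum weighted degree $\Delta$, quoted there from [8, Theorem 2.8]. The same change of sign proves that bound too, now with $\alpha=\beta=1$. Test vectors of constant modulus outside a separator are familiar in this setting; see, for example, [5].

If $S_3$ separates $S_1$ from $S_2$, then $Q(x_1-x_2)=Q(x_1+x_2)$. The latter is the weight of the edges leaving $S_3$, which is at most $\Delta m_3$. Since $K(x_1-x_2)=4m_1m_2+m_3(m_1+m_2)$, the left half of (2) yields

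$$m_3\bigl(\Delta n-\lambda_2(m_1+m_2)\bigr)\ge4\lambda_2\,m_1m_2 .$$

This is inequality (21) of [7] with the denominator cleared.
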